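# The Limits of Indoctrination under Rational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fudenberg and Levine [2006] show that suitable priors let a superstition survive among patient, long-lived Bayesian learners. We ask whether priors can also remove the alternatives to it. Call a non-doctrinaire prior *regular* if its density is within a constant factor of one that is independent across information sets. For all regular priors, in every finite game with perfect recall, each component of Nash equilibria with nonzero index contains a patiently stable state. In particular, in perfect-information games with no own ties, regular priors never eliminate the backward-induction outcome. Two constructions with correlated regular priors show that this lower bound is sharp. First, in such a perfect-information game with one node per player, the stable outcomes can be made to consist of the backward-induction outcome, any chosen set of strict nearly pure subgame-confirmed outcomes, and nothing else. Second, every finite normal form with at least two players has an extensive form, with payoff-irrelevant messages and a probability-zero move by Nature, whose attainable stable sets are exactly the closed sets of equilibria that meet every component of nonzero index.

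## 1. Introduction

Indoctrination is the choice of the beliefs with which each generation starts life. How much control over long-run behavior does it give, if people then learn rationally from experience?

Fudenberg and Levine [2006], henceforth FL, show that it gives a good deal. They study the steady states of an overlapping-generations learning model as first lifetimes and then patience grow large, and call the limits patiently stable. Their Theorem 6.1 concerns perfect-information games with no own ties in which nobody moves twice on a path. For each nearly pure subgame-confirmed equilibrium of such a game, it supplies priors under which that equilibrium's outcome is patiently stable. A lawgiver who instills a false belief about trial by ordeal can thus count on a steady state in which the belief goes largely untested.

This leaves open what else is stable under the same priors. The lawgiver would prefer his outcome to be the only one, and FL's own logic suggests that he might succeed. Backward induction relies on correct play off the equilibrium path. Players who are off the path do not experiment, so it seems that bad enough priors should destroy the backward-induction outcome.

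We show that they cannot, provided that they are regular. Regular priors include all independent non-doctrinaire priors, and all continuous densities bounded away from zero. Under such priors every equilibrium component of nonzero index contains a patiently stable state (Theorem 4.1). This sufficient condition holds in all finite games with perfect recall, and it does not require the priors to be tailored to the equilibrium. With perfect information and no own ties it implies that the backward-induction outcome is always stable (Corollary 4.2). FL's theorem therefore cannot be strengthened to make any other outcome the unique prediction.

We then show that this obstruction is the only one, in two senses.

Theorem 4.3 takes the game as given. It covers the games in FL's class in which each player has one node, such as their Hammurabi and centipede games. Choose any collection of the outcomes covered by their theorem, subject to a generic strictness condition. A single profile of correlated priors makes all of them stable at once, and leaves nothing else stable except backward induction.

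Theorem 4.4 takes an arbitrary normal form with at least two players and constructs an extensive form for it. In that extensive form, a set of profiles is the stable set for some regular priors if and only if it is a closed set of Nash equilibria meeting every component of nonzero index. The priors describe a superstition about a day of judgment that never comes. Agents become certain that it will not come, but so slowly that it still settles their close decisions.

The nearest earlier results are those of Fudenberg and He [2026a, 2026b] on learning and of Govindan and Wilson [2005] on the index. Section 8 explains what we take from them and what is new.

## 2. The Market Game

*Example 2.1: The Market Game*

A merchant stays **home** or goes to **trade**. If she trades, a thief may **refrain** or **steal**. If he steals, a witness may keep **silent** or **testify**. A witness who testifies is rewarded with probability 2/3 and harmed with probability 1/3.

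| Path | Merchant | Thief | Witness |
|---|---|---|---|
| home | 0 | 0 | 0 |
| trade, refrain | 1 | 0 | 0 |
| trade, steal, silent | −1 | 1 | 0 |
| trade, steal, testify, rewarded | 1 | −1 | 1 |
| trade, steal, testify, harmed | 1 | −1 | −1 |

There are two Nash outcomes. Backward induction gives **(trade, refrain)**. The outcome **home** is supported by the subgame-confirmed equilibrium **(home, steal, silent)**, in which witnesses believe that informers are cursed.

Suppose that every witness is raised to believe strongly in the curse. It is tempting to conclude that trade is impossible. If theft is very rare, witnesses never test the curse, so they keep silent and theft pays. If theft is common, witnesses learn to testify, and theft stops.

Informally, what this argument misses is the range in between. With discount factor $\delta$, theft at a rate of order $1-\delta$ can be frequent enough to make witnesses experiment, and yet it vanishes in the patient limit. Our proofs do not compute such rates. A topological argument shows that suitable steady states must exist.

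## 3. Games, Priors and Steady States

*The learning model:* Let $\Gamma$ be a finite extensive form with perfect recall and players $1,\dots,I$. Nature moves at singleton information sets with fixed true probabilities, some of which may be zero. We scale payoffs to $[0,1]$, write $L$ for the greatest number of moves on a path, and use $|\cdot|$ for the $\ell^1$ norm. The set of mixed strategy profiles is $\Theta$. The *outcome* of a profile is its distribution over terminal nodes.

The model is that of FL. Each role is filled by a continuum of agents, spread evenly over ages $0,\dots,T-1$ and matched at random in each period. An agent observes the terminal node of each of his own matches. He believes that the other players and Nature use a fixed unknown behavior profile, and he maximizes expected discounted payoff with discount factor $\delta\in(0,1)$. Agents in role $i$ share a prior $g_i$ that is *non-doctrinaire*: it has a continuous density that is positive at interior points.

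For each $\delta$ and $T$, fix an optimal deterministic policy for each role. Our results hold for every such choice. Let $f_i^{\delta,T}(\theta)$ be the distribution of strategies in population $i$ when its members have faced $\theta_{-i}$ all their lives. Then $f^{\delta,T}$ is a continuous map of $\Theta$ to itself, and its fixed points are the *steady states*.

A limit of steady states along some sequence $T\to\infty$ is *$\delta$-stable*. A limit of $\delta$-stable states along some sequence $\delta\to1$ is *patiently stable*. Priors are held fixed in both limits.

**Definition 3.1:** A non-doctrinaire prior $g$ is *regular* if there are a constant $\Lambda$ and a product $g^0$ of non-doctrinaire densities, one for each information set, such that $\Lambda^{-1}g^0\le g\le\Lambda g^0$.

By Bayes' rule, the posteriors $\mu$ and $\mu^0$ obtained from $g$ and $g^0$ satisfy

$$\Lambda^{-2}\mu^0\le\mu\le\Lambda^2\mu^0\tag{1}$$

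after every history. Some limit on correlation is needed for the theory: Fudenberg and He [2026a] show that without one, patient learning need not even lead to Nash equilibrium.

*The index:* Let $G$ be a finite normal form with pure strategy sets $S_i$ and set of mixed profiles $\Sigma$. Put $E=\prod_i\mathbb R^{S_i}$, and let $U(\sigma)\in E$ list the payoff of each pure strategy against $\sigma$. Let $r:E\to\Sigma$ be Euclidean projection, which acts player by player. Its first-order conditions are

$$r_i(w_i)=\sigma_i\iff\sigma_i\text{ is supported on the largest coordinates of }w_i-\sigma_i.\tag{2}$$

Two consequences hold for every $M>0$. The fixed points of $\sigma\mapsto r(\sigma+MU(\sigma))$ are the Nash equilibria. Also, for any $\sigma\in\Sigma$ and $x\in E$,

$$r_i(\sigma_i+Mx_i)\text{ is supported on coordinates where }x_i\text{ is within }2/M\text{ of its maximum.}\tag{3}$$

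The equilibria form finitely many connected components. The *index* of a component is its fixed-point index under $\sigma\mapsto r(\sigma+U(\sigma))$, the map of Gül, Pearce and Stacchetti [1993]. The indices sum to one. We use the standard homotopy and commutativity properties of the index, and the fact that a nonzero index implies a fixed point; see McLennan [2018].

We say that $\Gamma$ *represents* $G$ if each player's pure strategies in $\Gamma$ map onto $S_i$ in a way that preserves expected payoffs under Nature's true probabilities. We write $P:\Theta\to\Sigma$ for the induced linear map. Every game represents its own normal form.

## 4. What the Choice of Priors Can Achieve

We begin with the lower bound on the stable set.

**Theorem 4.1:** *Suppose that $\Gamma$ represents $G$ and that priors are regular. The image under $P$ of the set of patiently stable states is a closed set of Nash equilibria of $G$, and it meets every component of nonzero index.*

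A perfect-information game has *no own ties* if, at each player's node and under each pure profile, different actions give the mover different expected continuation payoffs. This is implied by FL's condition of the same name, and it makes the backward-induction profile unique.

**Corollary 4.2:** *In a finite perfect-information game with no own ties, the backward-induction outcome is patiently stable under all regular priors.*

Players may move any number of times in the corollary. For our first sharpness result we suppose that each has one node.

**Definition 4.1:** A terminal node $z$ is a *strict nearly pure subgame-confirmed outcome* if there is a pure Nash equilibrium $s^z$ with two properties.

(a) It leads to $z$ along a path with no move by Nature.

(b) Call a player an *enforcer* if his node is off that path, but has positive probability when a single player on the path deviates from $s^z$. Each enforcer's expected continuation payoff under $s^z$ strictly exceeds, for each of his other actions, his lowest terminal payoff after that action.

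Write $Z^*$ for the set of these outcomes.

With weak inequality in (b), the definition describes exactly the outcomes of FL's nearly pure subgame-confirmed equilibria, because an enforcer may hold any belief about what follows an action he does not take. The strict and weak versions agree for generic payoffs. Given no own ties, they always agree when Nature does not move.

**Theorem 4.3:** *Consider a finite perfect-information game with no own ties in which each player has one node. For every $Z_0\subseteq Z^*$ there are priors, with continuous densities bounded away from zero, under which the patiently stable outcomes are exactly the elements of $Z_0$ and the backward-induction outcome.*

*Example 2.1 Continued:* In the market game **home** belongs to $Z^*$. Regular priors can make **(trade, refrain)** the only stable outcome, and they can make both Nash outcomes stable. However strong the belief in the curse, they cannot make **home** the only stable outcome.

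The second sharpness result shows that Theorem 4.1 lists every restriction on the stable set that can be read from the normal form.

**Theorem 4.4:** *Every finite normal form $G$ with at least two players is represented by an extensive form $\Gamma(G)$ with the following property. A set $K\subseteq\Sigma$ is the image of the set of patiently stable states under some regular priors if and only if $K$ is a closed set of Nash equilibria that meets every component of nonzero index.*

The extensive form does not depend on $K$. One choice of priors makes all the equilibria stable. A given equilibrium can be made the unique prediction precisely when its component is the only one with nonzero index.

## 5. Proof of Theorem 4.1

The idea is that the aggregate response is an approximate best reply at every profile, not just at steady states. It can therefore be deformed into the map that defines the index.

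We use two statistical lemmas from Appendix A. Lemma A.1 says that posteriors concentrate near the truth. Lemma A.2 concerns an agent's *subjective regret* $R$, the posterior expectation of the payoff he loses in the current period relative to a fully informed best reply. It says that few patient, long-lived agents have large $R$.

To handle endogenous sampling, we draw an i.i.d. sequence of moves in advance for each information set. An agent's data are then initial segments of these sequences, whatever his policy.

**Lemma 5.1:** *Suppose that priors are regular. For every $\varepsilon>0$ there is $\bar\delta<1$ such that, for each $\delta>\bar\delta$ and all sufficiently large $T$, $f_i^{\delta,T}(\theta)$ is an $\varepsilon$-best reply to $\theta_{-i}$ for all $i$ and $\theta$.*

*Proof:* Let $\pi$ be a behavior profile that describes $\theta_{-i}$ and Nature. Choose $\eta$ so small that moving each component of a behavior profile by at most $\eta$ changes no payoff by more than $\varepsilon/12$. Let $B$ be the product of the $\eta$-balls around the components of $\pi$.

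Apply Lemma A.1 to each factor of $g^0$ and use (1). This gives $c>0$, independent of $\theta$, $\delta$ and $T$, such that with probability at least $1-\varepsilon/3$ the agent's posterior gives $B$ mass at least $c$ at every age.

A strategy that loses more than $\varepsilon/3$ against $\pi$ loses at least $\varepsilon/6$ throughout $B$. On the event just described, an agent who uses such a strategy has $R\ge c\varepsilon/6$. By Lemma A.2(b), for $\delta$ near one and $T$ large, the share of such agents is at most $\varepsilon/3$. The population's loss is therefore at most $\varepsilon$. ∎

*Proof of Theorem 4.1:* Patiently stable states are Nash equilibria by Lemma 5.1. They form a compact set by a diagonal argument.

Let $C$ have nonzero index. Take a relatively open neighborhood $O$ of $C$ in $\Sigma$ whose closure contains no equilibrium outside $C$. Choose $\varepsilon$ so that the boundary of $O$ contains no $\varepsilon$-equilibrium, and put

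$$D(\sigma)=r\big(\sigma+(2/\varepsilon)U(\sigma)\big).$$

Varying the multiplier does not move the fixed points, so the index of $D$ on $O$ is that of $C$. Let $J$ be a right inverse of $P$, obtained by choosing one preimage of each pure strategy. By commutativity, $JDP$ has the same index on $P^{-1}(O)$.

Take $\delta$ and $T$ as in Lemma 5.1. That lemma and (3) show that $f^{\delta,T}$ and $JDP$ both select $\varepsilon$-best replies, and hence so does every convex combination of them. A fixed point of such a combination projects to an $\varepsilon$-equilibrium, so it is not on the boundary of $P^{-1}(O)$.

Thus $f^{\delta,T}$ has nonzero index on $P^{-1}(O)$, and has a fixed point there. Passing to subsequences, first in $T$ and then in $\delta$, gives a patiently stable state whose image lies in the closure of $O$. That image is an equilibrium, so it lies in $C$. ∎

*Proof of Corollary 4.2:* The facts needed are familiar, and we recall the arguments. No player randomizes on the path of a Nash equilibrium, since indifference at a last such node would be an own tie. So there are finitely many Nash outcomes, and the outcome is constant on each component.

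Take a component $C$ of nonzero index. Perturb the game by replacing each chosen action with a uniformly random one with probability $\eta$. The index survives small changes in payoffs, so $C$ contains a limit of equilibria of these games as $\eta\to0$.

In a perturbed game, every node that Nature does not exclude has positive probability under every profile. For small $\eta$, induction from the end of the tree shows that every strategy used in equilibrium prescribes the backward-induction action at all these nodes. Hence $C$ has the backward-induction outcome, and Theorem 4.1 applies. ∎

## 6. Proof of Theorem 4.3

We teach each agent a conditional doctrine. If society is seen to be at some $z\in Z_0$, he believes the superstition that supports $z$. Otherwise he expects backward-induction play. After constructing these priors, we show that they exclude the unwanted outcomes and then that they support the wanted ones.

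Identify each player with his node $x$. Let $\alpha$ denote behavior at the other nodes that do not follow $x$. It induces a distribution $p(\cdot\mid\alpha)$ on the set consisting of $x$ and the terminal nodes that do not follow $x$. Write $p_x=p(x\mid\alpha)$, and write $p(\cdot\mid\theta)$ for the true probabilities under $\theta$.

Let $\beta_a$ denote behavior after action $a$ at $x$. It induces a distribution on the terminal nodes after $a$, with expected payoff $v_a$.

The agent gets one draw from $p(\cdot\mid\theta)$ in each period. He gets one *draw from $a$* whenever he chooses $a$ and $x$ is reached. We again take all these sequences to be drawn in advance. Under the uniform prior on behavior, the induced distributions are independent and have full support in their simplices, so Lemma A.1 applies to each.

Choose $\gamma\in(0,1/10]$ so that the following strict inequalities all hold with margin at least $10\gamma$:

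- the comparisons in backward induction;
- the incentive constraints on the path of each $s^z$, $z\in Z_0$;
- the inequalities of Definition 4.1(b), for each $z\in Z_0$.

Put $\varepsilon=\gamma/L$. If the players reached under a pure continuation each depart from it with probability at most $\varepsilon$, its value changes by at most $\gamma$.

**Lemma 6.1:** *Let $\hat v$ be a possible value of $v_a$, and let $\varepsilon'>0$. There is a continuous, strictly positive density for $\beta_a$ under which the prior mean of $v_a$ is within $3\gamma$ of $\hat v$ and the following holds. Whenever the true $v_a$ is within $\gamma$ of $\hat v$, with probability at least $1-\varepsilon'$ the posterior mean is within $3\gamma$ of $\hat v$ at every sample size.*

*Proof:* Let $B=\{|v_a-\hat v|<2\gamma\}$. It suffices to keep mass $1-\gamma$ on $B$. Mix the uniform density, with weight $w$, and a continuous density that is positive exactly on $B$.

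After any sample, the mixture gives $B$ at least the mass that the uniform prior would. By Lemma A.1 there is therefore $N$, independent of $w$ and of the truth, such that with probability at least $1-\varepsilon'$ this mass is at least $1-\gamma$ at all sample sizes from $N$ on. There are finitely many shorter samples, including the empty one. For small $w>0$, each of them also leaves mass $1-\gamma$ on $B$. ∎

We call this a density with *target* $\hat v$. At a node with $k$ actions we use $\varepsilon'=\varepsilon/(4k)$.

For player $x$, let $g^*$ be the product over his actions of densities whose targets are the backward-induction values. For each $z\in Z_0$ that does not follow $x$, define a product $g^z$ as follows. If $x$ is an enforcer of $z$, the target of his prescribed action is its value under $s^z$, and the target of each other action is its lowest terminal payoff. Otherwise $g^z=g^*$.

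Let $\chi:[0,1]\to[0,1]$ be continuous, equal to zero on $[0,1/2]$ and to one on $[3/4,1]$. The prior makes $\alpha$ uniform and gives $\beta$ the conditional density

$$\sum_z\chi\big(p(z\mid\alpha)\big)\,g^z(\beta)+\Big(1-\sum_z\chi\big(p(z\mid\alpha)\big)\Big)g^*(\beta).$$

At most one of the weights $\chi(p(z\mid\alpha))$ is positive. The joint density is continuous and bounded away from zero, so (1) holds with $g^0$ uniform.

Let $\mu^x$ be the agent's posterior updated by one further observation that $x$ is reached, and let $\mathbb E^x$ be expectation under $\mu^x$. We record two facts.

**(F1)** For each $\kappa>0$ there is $N(\kappa)$, independent of $\theta$, with the following property. Outside an event of probability $\varepsilon/4$, at all ages from $N(\kappa)$ on, both $\mu$ and $\mu^x$ give probability at least $1-\kappa$ to $\{|p(\cdot\mid\alpha)-p(\cdot\mid\theta)|\le\kappa\}$. This follows from Lemma A.1 and (1).

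**(F2)** Let $\kappa\le\gamma/2$. Suppose that $\mu^x$ gives probability at least $1-\kappa$ to values of $\alpha$ at which the conditional prior is one given component, $g^*$ or some $g^z$. Suppose also that, after updating that component on the agent's draws, the mean of $v_{a^*}$ exceeds that of $v_a$ by at least $4\gamma$. Then $\mathbb E^x[v_{a^*}-v_a]\ge3\gamma$. Indeed, conditional on such an $\alpha$ the posterior of $\beta$ is the updated component, and $4\gamma(1-\kappa)-\kappa\ge3\gamma$.

The next lemma is a version of FL's Lemma A.5 that allows correlated priors.

**Lemma 6.2:** *If an optimal policy chooses $a$, then for every action $a'$,*

$$\mathbb E^x[v_{a'}-v_a]\le\frac{\delta}{1-\delta}\,\mathbb E^x[p_x].$$

*Proof:* Consider choosing $a'$ today. If $x$ is not reached, continue as the optimal policy would have; otherwise continue arbitrarily. Given the parameters, today's gain is $p_x(v_{a'}-v_a)$. The payoff in a later period is affected only if $x$ is reached both today and in that period, which has probability $p_x^2$. Optimality gives

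$$\mathbb E[p_x(v_{a'}-v_a)]\le\frac{\delta}{1-\delta}\,\mathbb E[p_x^2].$$

Divide by $\mathbb E[p_x]$. ∎

We can now exclude the unwanted outcomes.

**Lemma 6.3:** *If $\theta$ is $\delta$-stable and $p(z\mid\theta)<1/4$ for all $z\in Z_0$, then under $\theta$ every player takes his backward-induction action with probability at least $1-\varepsilon/2$.*

*Proof:* Let steady states $\theta^T$ converge to $\theta$. Suppose the claim holds at all players' nodes after $x$, and let $a^*$ be the backward-induction action at $x$.

For large $T$, each true $v_a$ is within $\gamma$ of its target under $g^*$. By Lemma 6.1, outside an event of probability $\varepsilon/4$, the updated $g^*$ favors $a^*$ by at least $4\gamma$ at every age. Take $\kappa\le\gamma/2$, and discard also the exceptional event in (F1). By (F2), for large $T$ every remaining agent of age at least $N(\kappa)$ has

$$\mathbb E^x[v_{a^*}-v_a]\ge3\gamma\quad\text{for all }a\ne a^*.$$

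If $p(x\mid\theta)=0$, take $\kappa<\gamma(1-\delta)$. For large $T$ these agents have $\mathbb E^x[p_x]\le3\kappa$, so by Lemma 6.2 they choose $a^*$.

If $p(x\mid\theta)=\lambda>0$, take $\kappa\le\lambda/4$. For large $T$ these agents have $\mathbb E[p_x]\ge\lambda/2$, so any other action sacrifices at least $\gamma\lambda$ in current expected payoff. By Lemma A.2(a), the share who make this sacrifice tends to zero.

In both cases the limiting share that does not choose $a^*$ is at most $\varepsilon/2$. Induction from the end of the tree completes the proof. ∎

**Lemma 6.4:** *For each $z\in Z_0$ and all $\delta$ sufficiently close to one, some $\delta$-stable state has outcome $z$.*

*Proof:* As in FL, we find a set that $f^{\delta,T}$ maps into itself. Let $x_1,\dots,x_m$ be the nodes on the path to $z$, in order. Given $\lambda_1\ge\dots\ge\lambda_m>0$, let $\mathcal D$ be the set of profiles in which each $x_j$ leaves the path with probability at most $\lambda_j$, and each enforcer departs from $s^z$ with probability at most $\varepsilon$. This set is nonempty, compact and convex.

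*Choice of $\delta$.* For a player on the path, let $a^*$ be his action toward $z$. Let $B^*$ be the event that $a^*$ leads to $z$ with probability at least $1-\gamma$. Choose $c\in(0,1/2]$ no greater than the uniform-prior probability of $B^*$ for any of these players. With $\Lambda$ common to all players, put

$$\rho=\Lambda^{-2}c\gamma/8.$$

Fix any $\delta$ large enough that Lemma A.2(b) applies to $\rho$. Then fix $\kappa\le\gamma/2$ with $0<\kappa<\gamma(1-\delta)$, and any $\lambda_1>0$ with

$$m\lambda_1\le\min\{\kappa,\ \varepsilon/(4N(\kappa))\}.$$

The remaining $\lambda_j$ are chosen below. All estimates are uniform over $\theta\in\mathcal D$.

*Enforcers.* The true value of an enforcer's prescribed action is within $\gamma$ of its target under $g^z$. Outside events of total probability $3\varepsilon/4$, three things hold:

- the updated $g^z$ always puts the mean of that action within $3\gamma$ of its target;
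- his node is not reached in his first $N(\kappa)$ periods;
- from then on, $\mu^x$ gives probability at least $1-\kappa$ to $p(z\mid\alpha)\ge1-2\kappa$.

From age $N(\kappa)$ on he therefore has $\mathbb E^x[p_x]\le3\kappa$. As long as he has no draws from his other actions, their means under $g^z$ are within $3\gamma$ of their targets. Then (F2) and Lemma 6.2 show that he follows $s^z$, and so he acquires no such draws. The share of enforcers who depart from $s^z$ is at most $3\varepsilon/4+N(\kappa)/T$, which is below $\varepsilon$ for large $T$.

*Players on the path.* Let $x=x_j$, and let $u^*$ be his payoff at $z$. In truth, $p_x\ge3/4$, each $a\ne a^*$ has $v_a\le u^*-9\gamma$, and $a^*$ leads to $z$ with probability at least $1-\gamma/2$.

Let $\mu^0$ be the posterior from the uniform prior. Lemma A.1 gives $N_j$, depending on $\lambda_j$ but not on the later $\lambda$'s, such that outside an event of probability $\lambda_j/4$:

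- $\mu^0(p_x\ge1/2)\ge1/2$ from age $N_j$ on;
- $\mu^0(v_a\le u^*-2\gamma)\ge1/2$ once he has $N_j$ draws from $a\ne a^*$;
- $\mu^0(B^*)\ge1/2$ once he has $N_j$ draws from $a^*$.

If $j<m$, choose $\lambda_{j+1}\le\lambda_j/(4mN_j)$. Then outside a further event of probability $\lambda_j/4$, his first $N_j$ draws from $a^*$ all equal $z$. For $j=m$ this is automatic. Such draws can only raise the probability of $B^*$, so $\mu^0(B^*)\ge c$ at every age.

Consider an agent outside both exceptional events, of age at least $N_j$, who chooses an action $a\ne a^*$ from which he already has $N_j$ draws. The three events listed above are independent under $\mu^0$. On their intersection, $a$ loses at least $\gamma/2$ relative to $a^*$. By (1), this agent has $R\ge\rho$, and the share of such agents tends to zero.

The expected number of periods in which an agent chooses an action with fewer than $N_j$ draws is at most $2N_j$ per action. Hence the share leaving the path is at most $\lambda_j/2+o(1)$ as $T\to\infty$.

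Thus $f^{\delta,T}$ maps $\mathcal D$ into itself for large $T$, and Brouwer's theorem gives a steady state with $p(z\mid\theta)\ge1-m\lambda_1$. Since $\lambda_1$ can be arbitrarily small, the lemma follows. ∎

*Proof of Theorem 4.3:* The elements of $Z_0$ are patiently stable by Lemma 6.4, and the backward-induction outcome is patiently stable by Corollary 4.2.

Consider a patiently stable state whose outcome is not in $Z_0$. It is a Nash equilibrium, so no player randomizes on its path. Since Nature does not move on the path to any $z\in Z_0$, the state gives each such $z$ probability zero. Lemma 6.3 then applies to the nearby $\delta$-stable states that converge to it. Each player on its path therefore takes the backward-induction action with positive probability, and hence with probability one. ∎

## 7. Proof of Theorem 4.4

Necessity is Theorem 4.1. For sufficiency we first describe $\Gamma(G)$. We then show that priors in this game can reproduce any continuous family of increasingly accurate best replies. Finally we exhibit a family whose fixed points trace out $K$.

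*The judgment game:* Number the players cyclically. Player $i$ chooses a strategy of $G$ and two messages, so that his action set is

$$A_i=S_i\times\{-4,4\}^{S_i}\times\{-4,4\}^{S_{i-1}}.$$

Nature moves first and chooses **calm** or **judgment**. After **judgment** it also draws a favored profile $a^\dagger\in A=\prod_iA_i$. The players then move simultaneously, without seeing Nature's moves.

After **calm**, payoffs are those of $G$ and the messages are irrelevant. After **judgment**, player $i$ gets 1 if $a_i=a_i^\dagger$ and 0 otherwise. The true probability of **judgment** is zero, so this game represents $G$.

**Lemma 7.1:** *For $\nu\ge1$, let $F_i^\nu:\Theta_{-i}\to\Delta(A_i)$ be jointly continuous in $\nu$ and $\theta_{-i}$. Suppose that every action in the support of $F_i^\nu(\theta_{-i})$ is an $\varepsilon(\nu)$-best reply to $\theta_{-i}$, where $\varepsilon(\nu)$ decreases to zero. Let $\zeta_1,\zeta_2,\dots$ be any positive numbers.*

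*Then there are regular priors, integers $T_1<T_2<\cdots$, and a nondecreasing function $\nu(\cdot)$ with $\nu(T_n)=n$, such that*

$$|f^{\delta,T}(\theta)-F^{\nu(T)}(\theta)|\le\zeta_n$$

*for all large $n$, all $T\in[T_n,T_{n+1}]$, and all $\delta$ and $\theta$.*

The agent's estimate of the probability $q$ of judgment does two jobs. It falls slowly enough to outweigh small payoff differences. It also tracks his age closely, so agents of different ages can be sent to different actions in the desired proportions.

*Proof: The priors.* Let $Q_0$ be continuous and nonincreasing on $[0,\infty)$, with $Q_0(0)=1$ and limit zero. Let $\nu:[0,\infty)\to[1,\infty)$ be continuous. Both are chosen below. Put

$$Q(t)=\tfrac12(1+t)^{-1/4}+\tfrac12Q_0(t),$$

and let $\tau=\tau(q)$ be the inverse of $Q$.

Player $i$ regards his opponents' profile $\theta'$ as uniformly distributed. Independently, he gives $q$ the density

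$$h(q)\propto\exp\Big(-\int_q^1\frac{\tau(v)}{1-v}\,dv\Big).$$

The integrand is bounded near one, and $\tau(v)\ge(2v)^{-4}-1$. So $h$ is continuous, positive on $(0,1]$, and zero at zero.

Order $A_i$. A distribution on $A_i$ then cuts the circle $\mathbb R/\mathbb Z$ into consecutive arcs, starting at zero, whose lengths are the probabilities of the actions. Use the arcs of $F_i^{\nu(\tau)}(\theta')$, and let $\omega(a\mid\theta',q)$ be the fraction of the interval

$$\big[\tau^{1/10},\ \tau^{1/10}+(1+\tau)^{-1}\big]$$

that lies, modulo one, in the arc of $a$. This is continuous for $q>0$.

Let $\beta\in\Delta(A)$ be the unknown distribution of $a^\dagger$, with marginal $\beta_i$. Given $(\theta',q)$, let $\beta$ have density

$$\frac{1+\sum_{a\in A_i}\omega(a\mid\theta',q)\,\beta_i(a)}{1+1/|A_i|}$$

relative to the uniform distribution. This lies in $[1/2,2]$, and the joint density is continuous at $q=0$ because $h(0)=0$. So the prior is regular.

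By symmetry, the conditional mean of $\beta_i(a)$ is $c_0+c_1\omega(a\mid\theta',q)$, with constants that depend only on the action sets. Here $c_1>0$, since it is a positive multiple of the uniform expectation of $(\beta_i(a)-\beta_i(a'))^2$ for $a\ne a'$.

What an agent learns does not depend on his action, so every optimal policy is myopic. After $t$ calm periods he maximizes

$$\mathbb E\big[(1-q)\,u_i(a,\theta')+c_1q\,\omega(a\mid\theta',q)\big].\tag{4}$$

Under his posterior, $\theta'$ and $q$ are independent, and $q$ has density proportional to $h(q)(1-q)^t$.

*Concentration.* The logarithm of this last density has derivative $(\tau(q)-t)/(1-q)$, so the density has a single peak at $Q(t)$. Put $d=t^{3/4}$. For large $t$, the points $Q(t+jd)$, $j=-2,\dots,2$, are at least $\ell=c_2t^{-1/2}$ apart, where $c_2>0$ is an absolute constant.

The density falls by a factor of at least $e^{d\ell}$ from $Q(t\pm d)$ to $Q(t\pm2d)$. Compare each tail with the interval between $Q(t)$ and $Q(t\pm d)$ on the same side. This gives

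$$\mu(|\tau-t|>2d)\le2e^{-d\ell}/\ell,$$

which tends to zero. When $|\tau-t|\le2d$, we have $|\tau^{1/10}-t^{1/10}|=O(t^{-3/20})$.

Now apply Lemma A.1 to $\theta'$. For each $\eta>0$ we obtain $N(\eta)\ge1$, independent of $Q_0$, $\nu(\cdot)$ and $\theta$, with the following property. At each age $t\ge N(\eta)$, with probability at least $1-\eta$, the agent gives probability at least $1-\eta$ to

$$B_t(\eta)=\Big\{|\theta'-\theta_{-i}|\le\eta,\ \ t/2\le\tau\le2t,\ \ |\tau^{1/10}-t^{1/10}|+(1+\tau)^{-1}\le\eta\Big\}.$$

*Choice of $\nu(\cdot)$ and $Q_0$.* Choose $\eta_n\in(0,1/2)$ tending to zero, with $16\eta_n\sum_i|A_i|\le\zeta_n$. By uniform continuity, choose $d_n\in(0,\eta_n]$ so that, for $\nu\le n+2$, changing $\nu$ and $\theta$ by at most $d_n$ each changes $F^\nu(\theta)$ by at most $\eta_n$.

Let $\nu(t)=1$ for $t\le T_1$, let $\nu(T_n)=n$, and interpolate linearly in $\log t$. If the ratios $T_{n+1}/T_n$ are large enough, then for $n\ge2$ and $T\in[T_n,T_{n+1}]$:

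(i) $|\nu(\tau)-\nu(T)|\le d_n$ whenever $\eta_nT/2\le\tau\le2T$;

(ii) $\eta_nT\ge N(d_n)$;

(iii) for every arc, the share of ages $t<T$ with $t^{1/10}$ in that arc is within $\eta_n$ of its length.

Condition (i) places only finitely many lower bounds on each ratio. Condition (iii) holds for large $T$ because $t^{1/10}$ is equidistributed modulo one (Fejér's theorem; see Kuipers and Niederreiter [1974]).

Having fixed the $T_n$, let $Q_0$ fall so slowly that for every player and all large $n$,

$$c_1Q(2T_{n+1})>\varepsilon(n)+4\eta_n.\tag{5}$$

*Aggregate play.* Fix $T\in[T_n,T_{n+1}]$ and $\theta$, and use the arcs of $F_i^{\nu(T)}(\theta_{-i})$. Consider an age $t\in[\eta_nT,T)$ at which $t^{1/10}$ lies in the arc of $a$, more than $2\eta_n$ from its ends.

On $B_t(d_n)$, the ends of the arcs that define $\omega$ differ from these by at most $\eta_n$, so $\omega(a\mid\theta',q)=1$. On the same event, $a$ is an $(\varepsilon(n)+2\eta_n)$-best reply to $\theta'$, and $q\ge Q(2T_{n+1})$. By (5), the integrand in (4) then favors $a$ over every other action by more than $2\eta_n$. Off this event the disadvantage is at most one. Since $2\eta_n(1-\eta_n)\ge\eta_n$, the agent chooses $a$ with probability at least $1-\eta_n$.

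Trimming the arc loses at most $4\eta_n$ of the population, (iii) loses $\eta_n$, young agents account for at most $2\eta_n$, and exceptional samples for $\eta_n$. Hence

$$f_i^{\delta,T}(\theta)(a)\ge F_i^{\nu(T)}(\theta_{-i})(a)-8\eta_n$$

for every $a$. The two distributions therefore differ by at most $16\eta_n|A_i|$. Summing over players gives the result. ∎

The next lemma is purely topological and is proved in Appendix B.

**Lemma 7.2:** *Let $K$ be a set of equilibria that meets every component of nonzero index. There are maps $b^\nu:E\to E$, $\nu\ge1$, jointly continuous in $\nu$ and $w$ and with $|b^\nu|\le\nu^{-2}$, such that*

$$w=r(w)+U(r(w))+b^\nu(w)\quad\text{implies}\quad r(w)\in K.$$

*Proof of Theorem 4.4:* Let $K$ be as in the theorem. For $\theta\in\Theta$, write $\sigma_i$ for the marginal of $\theta_i$ on $S_i$, and $w_i$ and $\tilde w_{i-1}$ for the means of player $i$'s two messages.

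An agent does not observe his own population, so we let the next population echo it, a device from Govindan and Wilson [2005]. Let $w^{(i)}$ be $w$ with $w_i$ replaced by $\tilde w_i$, and put

$$x_i=U_i(\sigma_{-i})+b_i^\nu(w^{(i)}).$$

Let $H_i^\nu(\theta_{-i})$ be the distribution on $A_i$ with independent coordinates whose marginal and means are

$$\sigma_i'=r_i\big(r_i(\tilde w_i)+\nu x_i\big),\qquad w_i'=r_i(\tilde w_i)+x_i,\qquad\tilde w_{i-1}'=w_{i-1}.$$

These depend only on $\theta_{-i}$, and the means lie in $[-4,4]$. By (3), $H_i^\nu$ is supported on $3/\nu$-best replies.

At a fixed point of $H^\nu$ we have $\tilde w=w$ and $x_i=w_i-r_i(w_i)$. By (2), $r_i(w_i)$ is supported on the largest coordinates of $x_i$. Applying (2) again gives $\sigma_i=r_i(w_i)$. So $w$ solves the equation in Lemma 7.2, and $\sigma\in K$.

We next modify $H^\nu$ so that every point of $K$ is attained. The set $K$ is nonempty because the indices sum to one. Choose $\sigma^n\in K$ such that every point of $K$ is the limit of a subsequence, and choose $\theta^n\in\Theta$ with $\sigma=w=\tilde w=\sigma^n$.

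Let $\chi_i^n(\nu,\theta_{-i})\in[0,1]$ be continuous. Let it vanish unless $|\nu-n|<1/2$ and $|\theta_{-i}-\theta^n_{-i}|<2/n^2$, and equal one when $\nu=n$ and $|\theta_{-i}-\theta^n_{-i}|\le1/n^2$. For $|\nu-n|\le1/2$, put

$$F_i^\nu=(1-\chi_i^n)H_i^\nu+\chi_i^n\theta_i^n.$$

Because $\sigma^n$ is an equilibrium, $F_i^\nu$ is supported on $O(1/\nu)$-best replies. Here and below, constants depend only on $G$.

Consider a fixed point $\theta$ of $F^\nu$. If every $\chi_i^n$ vanishes there, then $P\theta\in K$. If some $\chi_i^n$ is positive, then $\theta_{-i}$ is within $2/n^2$ of $\theta^n_{-i}$. In that case $r_i(\tilde w_i)+\nu x_i$ is within $O(1/n)$ of $\sigma_i^n+\nu U_i(\sigma^n_{-i})$, whose projection is $\sigma_i^n$. So $\sigma_i$ is also within $O(1/n)$ of $\sigma_i^n$. In either case, $P\theta$ is within $c_3/\nu$ of $K$, for a constant $c_3$.

By compactness, we can choose $\zeta_n\in(0,1/n^2]$ so that $\nu\in[n,n+1]$ and $|F^\nu(\theta)-\theta|\le\zeta_n$ together imply that $P\theta$ is within $2c_3/n$ of $K$. Take the priors supplied by Lemma 7.1.

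For large $n$, every steady state with $T\in[T_n,T_{n+1}]$ projects to within $2c_3/n$ of $K$. Since $K$ is closed, every $\delta$-stable state projects into $K$.

Conversely, $F^n$ is constant and equal to $\theta^n$ on the closed ball of radius $1/n^2$ about $\theta^n$ in $\Theta$. So $f^{\delta,T_n}$ maps that ball into itself and has a fixed point in it. Every point of $K$ is therefore the image of a $\delta$-stable state.

This holds for every $\delta$. By compactness, the patiently stable states also project exactly onto $K$. ∎

## 8. Conclusion

FL showed that the choice of priors can make an outcome stable. We have studied how far it can make outcomes unstable. Regular priors never remove a component of nonzero index, and so, with perfect information and no own ties, never remove backward induction. In the settings of Theorems 4.3 and 4.4 they can remove everything else.

The learning model, and the theorem that patient stability implies Nash equilibrium, are due to Fudenberg and Levine [1993]. The proofs of Lemmas 5.1 and A.2 use two of their ideas: that the posterior keeps mass near the truth, and that the optimal policy does at least as well as one that samples and then commits. Fudenberg and He [2026a] prove a uniform regret bound like Lemma 5.1, at arbitrary relative rates of patience and lifetime, for priors comparable to products of Dirichlet distributions. Regularity is their condition with arbitrary non-doctrinaire factors. We need the larger class because the density $h$ of Section 7 vanishes faster than any power.

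The closest predecessor of Theorem 4.1 is in Fudenberg and He [2026b]. They study "balanced" limits, in which the planning horizon is comparable to the lifetime. In generic signaling games with independent priors, they show that these limits include every Mertens-stable outcome. In FL's class of games, under no-ties and density conditions, they show that balanced limits select backward induction. Our results concern FL's order of limits, under which superstitions survive, and Theorem 4.1 covers all finite games with perfect recall. Clark, Fudenberg and He [2022] show that patient stability does not imply forward induction. That result concerns which outcomes can be stable, while Theorem 4.1 identifies outcomes that must be.

The robustness of components of nonzero index is well known; see Ritzberger [1994] and Demichelis and Ritzberger [2003]. The removal and relocation of fixed points goes back to O'Neill [1953]. Govindan and Wilson [2005] and Govindan, Laraki and Pahl [2024] carry it out for games, using duplicate strategies and payoff perturbations that depend on the desired accuracy. In Theorem 4.4, one finite game serves for every set and every accuracy, its true payoffs are unchanged, and the perturbations arise from Bayesian updating of a fixed prior. The idea that small doubts about payoffs can undo refinements appears in Fudenberg, Kreps and Levine [1988].

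Both of our constructions use correlated priors, and we do not know which stable sets are attainable with independent ones. Nor do we know whether Theorem 4.3 extends to players with several nodes, who might experiment at one node in order to learn about another. Like FL, we have studied steady states, and we make no claim about convergence to them.

## Appendix A: Statistical Lemmas

The first lemma is a form of the theorem of Diaconis and Freedman [1990]. We use the fact that a full-support measure on a compact metric space gives all balls of a fixed radius a mass bounded away from zero.

**Lemma A.1:** *Let $\Omega$ be finite, and fix a full-support prior on $\Delta(\Omega)$. For every $\eta\in(0,1)$ there are $N$ and $c>0$ such that the following hold for i.i.d. sampling from any $q\in\Delta(\Omega)$.*

*(a) With probability at least $1-\eta$, at every sample size $n\ge N$ the posterior gives mass at least $1-\eta$ to $\{q':|q'-q|\le\eta\}$, and still does so if one arbitrary observation is added.*

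*(b) After every sample of size less than $N$, that set has posterior mass at least $c$.*

*Proof:* Let $e$ be the empirical distribution of a sample of size $n$. By Pinsker's inequality, the likelihood of $q'$ relative to $e$ is at most $\exp(-n\eta^2/8)$ when $|q'-e|>\eta/2$. It is at least $(1-\kappa)^n$ on the set $(1-\kappa)e+\kappa\Delta(\Omega)$, whose prior mass is bounded below uniformly in $e$. Choose $\kappa>0$ with $1-\kappa>\exp(-\eta^2/8)$. Then the posterior mass farther than $\eta/2$ from $e$ tends to zero, uniformly over samples.

By Hoeffding's inequality and a union bound, for large $N$ we have $|e-q|\le\eta/4$ at all $n\ge N$ with probability at least $1-\eta$, uniformly in $q$. One more observation moves $e$ by at most $2/(n+1)$. This proves (a).

For (b), there are finitely many short samples, and each gives a full-support posterior. ∎

For an agent of age $t$, let $V_t$ be his optimal average discounted value over the rest of his life. Let $u_t$ be the posterior expected current payoff of the strategy he chooses. His subjective regret is $R_t=\mathbb E_\mu[\max_su_i(s,\pi')]-u_t$, where $\pi'$ is the unknown behavior profile. Since he could repeat any strategy for the rest of his life,

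$$V_t\ge\max_s\mathbb E_\mu[u_i(s,\pi')]\ge u_t.$$

So $V_t-u_t$ bounds the current expected payoff that he sacrifices.

**Lemma A.2:** *Let the prior be non-doctrinaire.*

*(a) For fixed $\delta$, the population mean of $V-u$ tends to zero as $T\to\infty$, uniformly in $\theta$.*

*(b) For every $\rho>0$ there is $\bar\delta<1$ such that, for each $\delta>\bar\delta$, the share of agents with $R\ge\rho$ tends to zero as $T\to\infty$, uniformly in $\theta$.*

*Proof:* (a) Let $\tilde{\mathbb E}_t$ and $\mathbb E_t$ be the subjective and true conditional expectations. Let $d_t$ be the distance between the subjective and true distributions of the next terminal node.

For $t<T-1$, Bellman's equation is $V_t=(1-\phi_t)u_t+\phi_t\tilde{\mathbb E}_tV_{t+1}$, with $0<\phi_t\le\delta$. Since $V_t\ge u_t$,

$$(1-\delta)(V_t-u_t)\le\tilde{\mathbb E}_tV_{t+1}-V_t\le\mathbb E_tV_{t+1}-V_t+d_t.$$

At the last age $V=u$. Taking true expectations and summing gives

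$$(1-\delta)\sum_t\mathbb E(V_t-u_t)\le1+\sum_t\mathbb Ed_t.$$

We bound the last sum by the relative entropy argument used, for example, by Gossner [2011]. Let $\pi$ be the true behavior profile, and let $\Pi$ be the set of all behavior profiles. For $\kappa\in(0,1)$, the set $(1-\kappa)\pi+\kappa\Pi$ has prior mass at least some $m(\kappa)>0$, independent of $\pi$. Each life history therefore has subjective probability at least $m(\kappa)(1-\kappa)^{LT}$ times its true probability. The chain rule for relative entropy and Pinsker's inequality give

$$\tfrac12\sum_t\mathbb Ed_t^2\le-\log m(\kappa)-LT\log(1-\kappa).$$

As $\kappa$ is arbitrary, the Cauchy–Schwarz inequality gives $T^{-1}\sum_t\mathbb Ed_t\to0$ uniformly. This proves (a).

(b) Assume $\rho\le1$. The agent could try each pure strategy $n$ times and then keep the one with the highest average payoff. For large $n$, his expected loss per period after the trials is at most $\rho/4$ against every $\pi'$.

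Let $N$ be the total number of trials, and take $\delta$ with $1-\delta^N\le\rho/8$. If $k$ periods remain and $\delta^k\le1/2$, the trials have weight $(1-\delta^N)/(1-\delta^k)\le\rho/4$. Thus $R_t\le V_t-u_t+\rho/2$, except at a number of final ages that does not depend on $T$. Now apply (a) and Markov's inequality. ∎

## Appendix B: Proof of Lemma 7.2

We use two classical results.

*Hopf's extension theorem* (Hirsch [1976], Chapter 5): a continuous map from the boundary of a compact, connected, oriented $d$-manifold to the sphere $S^{d-1}$ extends over the manifold if its degree is zero.

*Hardt's triviality theorem* (Hardt [1980]), in the following form: if $\psi\ge0$ is continuous and semialgebraic on a Euclidean space, then for small $\rho_0>0$ the set $\{0<\psi\le\rho_0\}$ is homeomorphic to a product $Y\times(0,\rho_0]$, with $\psi$ as the second coordinate.

Put $\Phi(w)=w-r(w)-U(r(w))$. Its zeros are the points $\sigma+U(\sigma)$ with $\sigma$ an equilibrium. Each equilibrium component $C$ thus corresponds to a compact component of zeros, and by commutativity the degree of $\Phi$ around it is the index of $C$. The function $|\Phi|$ is semialgebraic. Fix $\rho_0\le1/2$ and a product structure as in Hardt's theorem.

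*Removing the unwanted zeros.* Enclose the components of zeros in the interiors of disjoint, compact, connected, smoothly bounded regions $N_C\subset\{|\Phi|<\rho_0\}$.

If $C$ has index zero, Hopf's theorem extends $\Phi$ from the boundary of $N_C$ to a map with no zeros in $N_C$.

If $C$ has index $m\ne0$, choose $\sigma\in K\cap C$ and a small ball in the interior of $N_C$, centered at $\sigma+U(\sigma)$. Since $\dim E\ge2$, there is a map of degree $m$ on this ball whose only zero is the center, and the rest of $N_C$ is connected. The boundary data on the rest have degree $m-m=0$, so they extend without zeros.

We obtain a continuous map $\Psi$, equal to $\Phi$ outside the regions $N_C$, all of whose zeros have the form $\sigma+U(\sigma)$ with $\sigma\in K$.

*Making the change small.* For $0<\rho\le\rho_0$, let $\varphi_\rho:[0,\rho]\to[0,\rho_0]$ be the piecewise linear function through the points

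$$(0,0),\quad(\rho/3,\rho/3),\quad(2\rho/3,\rho_0),\quad(\rho,\rho).$$

On $\{|\Phi|\le\rho\}$, let $k_\rho$ fix the zeros of $\Phi$ and send $(y,\xi)$ to $(y,\varphi_\rho(\xi))$ in the product coordinates. It is the identity near the zeros, so it is continuous.

Define $\Psi_\rho=\Psi\circ k_\rho$ where $|\Phi|\le2\rho/3$, and $\Psi_\rho=\Phi\circ k_\rho$ where $2\rho/3\le|\Phi|\le\rho$. The definitions agree on the overlap, because $\Psi=\Phi$ where $|\Phi|=\rho_0$. Next shrink radially to norm $\rho$ every value whose norm is larger. The resulting map equals $\Phi$ where $|\Phi|=\rho$, and we extend it by $\Phi$ elsewhere.

The map $\Psi_\rho(w)$ is jointly continuous in $\rho$ and $w$, and $|\Psi_\rho-\Phi|\le2\rho$. If $\Psi_\rho(w)=0$, then $k_\rho(w)$ is a zero of $\Psi$, and hence of $\Phi$. This forces $w=k_\rho(w)$, so $r(w)\in K$.

The lemma follows on setting $b^\nu=\Phi-\Psi_{\rho_0/\nu^2}$. ∎
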